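\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Robustness for\\ Prediction Consistent Delay Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A remote controller can bridge delays and packet losses by predicting the plant state and sending a sequence of future inputs. Findeisen, Gr\"une, Pannek and Varutti proved a robustness estimate for such schemes in nonlinear discrete time. It assumes prediction consistency, bounded delays and update gaps, bounds on the open loop effect of model errors and disturbances, and input-to-state stability of a delay free auxiliary system. We give a four sentence proof of their theorem. It keeps their idea of reading prediction errors as measurement errors, but removes the analysis of the predictions computed inside the controller. Under the same assumptions, it replaces their horizon, the largest delay plus the largest update gap, by the largest age of a measurement in use, which is strictly smaller. For every schedule in which this age is positive, a scalar example shows that it cannot be lowered further.
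\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, the input applied to the plant rests on an outdated measurement. Transmission and computation take time, and a lost packet forces the actuator to manage with data it received earlier. The usual remedy is to predict the state with a model and to store a sequence of future inputs at the actuator, see e.g.\ \citet{Bemporad1998}. For this to work, the inputs assumed in the prediction should be the ones the plant really receives. This property is called prediction consistency, and \citet{Gruene2009} used it to obtain nominal stability.

Disturbances and model errors were treated by \citet{Findeisen2011}, cited below as FGPV with the numbering of the arXiv version. They assume that a delay free auxiliary system is input-to-state stable (ISS) with respect to disturbances and measurement errors, and that the open loop effects of model errors and disturbances are bounded. Their main result, Theorem~3.5, then bounds the state of a prediction consistent closed loop. The network enters through one horizon, the sum of the largest delay and the largest gap between updates.

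This note gives a simpler proof of that theorem, with no additional hypothesis. FGPV start from the predictions which the controller computes internally. They select one for each time and trace it back to a measurement, separately for static feedback and for model predictive control (MPC). We start from the input applied to the plant and feed it to the model. A single formula then defines a signal which fits the auxiliary system and to which the open loop bounds apply directly. The horizon produced by this argument is the largest age of a measurement in use. It is smaller than that of FGPV, and whenever it is positive it is optimal under their assumptions.

The proof of FGPV is the only earlier one we know of this statement, and it is already short. Its two ideas, viewing the prediction error as a measurement error and comparing with the undisturbed plant, are also the basis of ours. What we contribute is a proof with fewer steps and a sharp horizon, not a new stability mechanism. Describing a networked loop as a plant together with a model that is reset at update times is likewise known, see \citet{Montestruque2003} and \citet{Lunze2010}. The term ``age'' is borrowed from \citet{Kaul2012}. ISS results for particular protocols, under different hypotheses, are given by \citet{Pin2011} and \citet{Pin2021}. For linear plants, \citet{Beger2024} and \citet{Beger2025} bound prediction errors by the number of steps over which they accumulate.

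\section{Prediction Consistency: Setting and Notation}\label{sec:setting}

The plant and its model are
\begin{align}
x(n+1)&=f(x(n),u(n),w(n)),\label{plant}\\
z(n+1)&=\tilde f(z(n),u(n)),\label{model}
\end{align}
with states in $X\subseteq\R^d$, inputs in a set $U$, and a bounded disturbance sequence $w$. Their solutions at time $n\ge s$, started from $\xi$ at time $s$, are written $\varphi(n,s,\xi,u,w)$ and $\tilde\varphi(n,s,\xi,u)$.

\smallskip\noindent\textbf{Delays and losses:}
The actuator has a buffer of length $m$. It starts a new input sequence at the \emph{switching times} $0=\sigma_0<\sigma_1<\cdots$, where $\sigma_{i+1}-\sigma_i\le m$. The $i$th sequence is in use on
\[
I_i=\{\sigma_i,\ldots,\sigma_{i+1}-1\}
\]
and is based on the measurement taken at time $s_i=\sigma_i-\tau_i$. The delays $\tau_i\in\N_0$ are bounded. We call $(\sigma_i,\tau_i)_{i\in\N_0}$ the \emph{schedule} and put
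\[
\tau_\infty=\max_i\tau_i,\qquad
\Delta^\sigma_\infty=\max_i\,(\sigma_{i+1}-\sigma_i).
\]
At time $n\in I_i$ the measurement in use has age $n-s_i$. The largest age is
\begin{equation}\label{age}
A=\max_i\,(\tau_i+\sigma_{i+1}-\sigma_i-1)
\le\tau_\infty+\Delta^\sigma_\infty-1.
\end{equation}

As in FGPV, the clock is shifted so that $\sigma_0=0$, and so some $s_i$ may be negative. The plant runs from the earliest measurement time on, and $\|w\|_\infty$ is the supremum over this whole period.

\smallskip\noindent\textbf{Closed loop:}
The controller consists of a predictor and an arbitrary input generator $\mu:X\times\{0,\ldots,m-1\}\to U$. Using an assumed input $\tilde u$, it predicts the state at time $\sigma_i$ as
\begin{equation}\label{pred}
p_i=\tilde\varphi(\sigma_i,s_i,x(s_i),\tilde u).
\end{equation}
The closed loop is the plant \eqref{plant} with
\begin{equation}\label{input}
u(n)=\mu(p_i,n-\sigma_i),\qquad n\in I_i.
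\end{equation}

\begin{definition}[Prediction consistency]
The scheme is \emph{prediction consistent} if $\tilde u(k)=u(k)$ for all $i\in\N_0$ and $s_i\le k<\sigma_i$.
\end{definition}

This is the notion of \citet{Gruene2009}. FGPV ask for $\tilde u=u$ at all times, which implies it.

\section{Stability and robustness}\label{sec:main}

We first state the two assumptions and relate them to those of FGPV. The theorem is then proved from these alone.

\smallskip\noindent\textit{Open loop error bounds:}

\begin{assumption}[Model error and disturbances]\label{ass:err}
There are functions $\eps,\eta:[0,\infty)^2\to[0,\infty)$, nondecreasing in the first argument, such that for all $n\ge s$ and all $\xi$, $u$, $w$, the undisturbed state $y=\varphi(n,s,\xi,u,0)$ satisfies
\begin{align*}
\|\tilde\varphi(n,s,\xi,u)-y\|&\le\eps(n-s,0),\\
\|\varphi(n,s,\xi,u,w)-y\|&\le\eta(n-s,\|w\|_\infty).
\end{align*}
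\end{assumption}

This is part of Assumption~3.1 of FGPV. There, model and plant may also start from different points, whose distance is the second argument of $\eps$. Moreover, both functions are continuous and $\eta(k,\cdot)\in\mathcal K$. We need none of these extra conditions.

\smallskip\noindent\textit{Delay free auxiliary system:}
Given the switching times and $w$, call a pair of sequences $x,z:\N_0\to X$ an \emph{auxiliary solution} if, for the input
\begin{equation}\label{aux}
u(n)=\mu(z(\sigma_i),n-\sigma_i),\qquad n\in I_i,
\end{equation}
$x$ solves the plant equation \eqref{plant} on $\N_0$ and $z$ solves the model equation \eqref{model} within each $I_i$. The values $z(\sigma_i)$ are arbitrary, and no delay appears. The difference $z-x$ plays the role of a measurement error.

\begin{assumption}[ISS without delay]\label{ass:iss}
There are $\beta\in\mathcal{KL}$ and $\gamma_w,\gamma_v\in\mathcal K_\infty$ such that, for all switching times with gaps at most $m$ and all $w$, every auxiliary solution satisfies
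\begin{multline*}
\|x(n)\|\le\max\big\{\beta(\|x(0)\|,n),\ \gamma_w(\|w\|_\infty),\\
\gamma_v(\|z-x\|_\infty)\big\},\qquad n\in\N_0.
\end{multline*}
\end{assumption}

\begin{remark}[Change of variable]\label{rem:same}
This is Assumption~3.3 of FGPV, with $z=x+v$ used in place of their measurement error $v$. Their auxiliary system (14) is \eqref{plant} with the input \eqref{aux}. They leave $v(\sigma_i)$ free, and their condition (15) says that between switching times $x+v$ is the running prediction. By definition, that prediction is advanced by $\tilde f$ under the transmitted inputs, which is our condition on $z$.
\end{remark}

\begin{theorem}[Robustness in terms of the age]\label{thm:main}
Let Assumptions~\ref{ass:err} and~\ref{ass:iss} hold, and let the scheme be prediction consistent, with a schedule as in Section~\ref{sec:setting}. Then every trajectory of the closed loop \eqref{plant}, \eqref{pred}, \eqref{input} satisfies, for all $n\in\N_0$,
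\begin{multline}\label{bound}
\|x(n)\|\le\max\big\{\beta(\|x(0)\|,n),\ \gamma_w(\|w\|_\infty),\\
\gamma_v\big(\eps(A,0)+\eta(A,\|w\|_\infty)\big)\big\}.
\end{multline}
\end{theorem}

\begin{proof}
With $u$ the input applied to the plant, define
\begin{equation}\label{z}
z(n)=\tilde\varphi(n,s_i,x(s_i),u),\qquad n\in I_i.
\end{equation}
Consistency gives $z(\sigma_i)=p_i$, so \eqref{input} is \eqref{aux} and $(x,z)$ is an auxiliary solution. Since $n-s_i\le A$, Assumption~\ref{ass:err} places the point $\varphi(n,s_i,x(s_i),u,0)$ within $\eps(A,0)$ of $z(n)$ and within $\eta(A,\|w\|_\infty)$ of $x(n)=\varphi(n,s_i,x(s_i),u,w)$. Hence $\|z-x\|_\infty\le\eps(A,0)+\eta(A,\|w\|_\infty)$, and Assumption~\ref{ass:iss} yields \eqref{bound}.
\end{proof}

The right hand side of \eqref{bound} is nondecreasing in $A$. By \eqref{age}, we therefore recover the original theorem with the same functions $\beta$, $\gamma_w$, $\gamma_v$, $\eps$ and $\eta$.

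\begin{corollary}[Theorem~3.5 of FGPV]
Under the hypotheses of Theorem~\ref{thm:main}, estimate \eqref{bound} holds with $\tau_\infty+\Delta^\sigma_\infty$ in place of $A$.
\end{corollary}

\begin{remark}[Comparison of the proofs]
The argument of FGPV contains three steps which the proof above does without.
\begin{enumerate}
\item[(i)] The controller computes several predictions for the same instant, and the one that determines the applied input is singled out (their Remark~2.3).
\item[(ii)] This prediction is rewritten as a model trajectory issuing from a measurement (their (7)). This is done once for static feedback and once for MPC, each time by extending $\tilde u$ past the switching time.
\item[(iii)] The extension of $\tilde u$ is identified with $u$.
\end{enumerate}
For their two generators, these steps end in the formula \eqref{z}, so we apply the ISS assumption to the same error signal as they do. Taking the formula as a definition suffices because the auxiliary system only asks that $z$ solve the model on each $I_i$. All that is left of the generators is the translation of notation in Remark~\ref{rem:same}. The final triangle inequality is common to both proofs.
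\end{remark}

The age $A$ pairs each delay with its own update gap, so the improvement can be much more than one step. If $(\tau_i,\sigma_{i+1}-\sigma_i)$ alternates between $(1,m)$ and $(m,1)$, then $A=m$, whereas $\tau_\infty+\Delta^\sigma_\infty=2m$. This matters for unstable plants, where $\eps$ and $\eta$ typically grow exponentially with the horizon.

\section{Example}

The input \eqref{aux} reads $z$ only at the switching times. One might therefore hope to cut the proof further by estimating $z-x$ only there, which would give the horizon $\tau_\infty$. The following example rules this out whenever $\tau_\infty<A$, along with every other horizon below $A$. It is not needed for the proof of Theorem~\ref{thm:main}.

Let $X=U=\R$ and
\begin{gather*}
f(x,u,w)=x+u+w,\qquad \tilde f(z,u)=z+u-1,\\
\mu(p,0)=-p,\qquad \mu(p,q)=1\quad(q\ge1).
\end{gather*}
This generator results from running the static feedback $u=-z$ on the model. For a parameter $\lambda>0$, put
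\begin{gather*}
\eps(k,r)=k+r,\qquad \eta(k,r)=\max\{k,1\}\,r,\\
\beta(r,n)=2^{-n}r,\\
\gamma_w(r)=(1+\lambda)r,\qquad \gamma_v(r)=(1+1/\lambda)r.
\end{gather*}

\begin{proposition}[Optimality of the horizon]
For each $\lambda>0$, these data satisfy Assumptions~\ref{ass:err} and~\ref{ass:iss}, as well as the extra conditions of FGPV. For every schedule with $A\ge1$, there is a prediction consistent closed loop trajectory with the following properties.
\begin{enumerate}
\item[(i)] For $\lambda=2A$, equality holds in \eqref{bound} at some time.
\item[(ii)] For each $a\in[0,A)$, there is $\lambda>0$ for which \eqref{bound} fails with $a$ in place of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under a common input, the model drifts from the undisturbed plant by $1$ per step, and the disturbed plant drifts from it by at most $\|w\|_\infty$ per step. This gives the bounds $\eps$ and $\eta$, including the bound $\eps(k,r)$ for initial values at distance $r$. Both functions are continuous, and $\eta(k,\cdot)\in\mathcal K$.

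Along an auxiliary solution, $z(n)=-1$ for $n\in I_i\setminus\{\sigma_i\}$. Thus $u(n)=-z(n)$ for all $n\in\N_0$, and
\begin{equation}\label{ex}
x(n+1)=x(n)-z(n)+w(n).
\end{equation}
For $e,r\ge0$ we have $e+r\le\gamma_w(r)$ if $e\le\lambda r$, and $e+r\le\gamma_v(e)$ otherwise. So \eqref{ex} gives the ISS estimate at all positive times. At time $0$ it holds because $\beta(r,0)=r$.

Now take $w\equiv1$ and $\tilde u=u$, with $x(n)=0$ for $n\le0$ and $u(n)=-1$ for $n<0$. This determines a consistent closed loop trajectory, since $p_i$ involves only inputs before $\sigma_i$. For $z$ from \eqref{z}, we have $x(n)-z(n)=2(n-s_i)$ on $I_i$. By \eqref{ex}, $x(n+1)=2(n-s_i)+1$ for $n\in I_i$, and hence
\[
\max_{n\ge0}|x(n)|=2A+1.
\]
Given $a\in[0,A]$, choose
\[
\lambda=\eps(a,0)+\eta(a,1)=a+\max\{a,1\}.
\]
With $a$ in place of $A$, the right hand side of \eqref{bound} is $\max\{0,\gamma_w(1),\gamma_v(\lambda)\}=\lambda+1$. Since $\lambda=2A$ for $a=A$ and $\lambda<2A$ for $a<A$, both claims follow.
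\end{proof}

\section{Conclusions}

The robustness theorem of FGPV can be proved without tracking the internal predictions of the controller. It is enough to drive the model, from each measurement in use, with the input that the plant receives. Under prediction consistency, bounded delays and update gaps, the open loop error bounds and ISS of the auxiliary system, this gives their estimate with the largest measurement age $A$ as the horizon. For every schedule with $A\ge1$, these assumptions allow no smaller horizon in the estimate.

\end{document}
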